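# A short proof of multiple robustness in causal inference

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The multiply robust estimator of an average treatment effect weights each treatment arm by empirical likelihood, subject to calibration on several fitted propensity score and outcome models. Its consistency is usually proved by analyzing Lagrange multipliers, with one argument for a correct propensity model and another for a correct outcome model. We derive both cases from one finite-sample inequality, obtained by comparing the optimal weights with an explicit feasible vector. The proof uses no multipliers, and it also shows that the weights exist with probability tending to one. It assumes root-$n$ convergence of the fitted parameters and standard rank, smoothness and moment conditions. When only an outcome model is correct, it also assumes that the population calibration equation has a positive solution, a condition implicit in earlier proofs. An example shows that consistency can fail without an assumption of this kind. Under further moment and differentiability conditions, the same inequality gives asymptotic normality when a propensity model is correct, and efficiency when an outcome model is correct as well.

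**KEYWORDS** Average treatment effect; calibration; empirical likelihood; multiple robustness; propensity score

## 1. Introduction

Treatment effects estimated from observational data depend on working models that can rarely be checked. Let $T\in\{0,1\}$ be a treatment indicator, $X$ a covariate vector, and $Y_1,Y_0$ integrable potential outcomes. We observe $n$ independent copies of $(X,T,Y)$, where $Y=Y_T$. The target is the average treatment effect $\Delta=\mu_1-\mu_0$, where $\mu_t=E(Y_t)$. Following Rosenbaum and Rubin (1983), we assume throughout that $(Y_1,Y_0)\perp\!\!\!\perp T\mid X$ and that the propensity score $\pi(X)=\Pr(T=1\mid X)$ lies in $(0,1)$. The outcome regressions are $m^t(X)=E(Y_t\mid X)$.

Doubly robust estimators (Robins et al. 1994) take one model for $\pi$ and one for the $m^t$, and need either to be correct. Building on Qin and Zhang (2007), Han and Wang (2013) allowed several models of each kind in missing data problems, of which only one need be correct. Wang (2019) gave the version for $\Delta$. Theorem 1 of that paper, which asserts this multiple robustness, is our subject.

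The proofs of Han and Wang (2013), Naik et al. (2016) and Wang (2019) have two parts. For a correct propensity model, they introduce a second empirical likelihood problem, match its Lagrange multiplier to the original one, and invoke the $O_p(n^{-1/2})$ bound for multipliers in Owen (2001). For a correct outcome model, they start again from a probability limit of the multiplier. Existence of the solution and the choice of root require a separate convex analysis (Han 2014; Naik et al. 2016). Chan and Yam (2014) and Xia and Qiu (2025) also argue through multipliers, for generalized and high-dimensional empirical likelihood respectively. Closest to us in outlook, Li et al. (2020) showed that multiply robust estimators are doubly robust estimators built from combinations of the candidate models.

In this paper we work with the weights themselves. Our results are as follows.

1. An elementary inequality bounds the distance from the estimator to an inverse probability weighted mean. Its proof needs one linear system, the bound $\log x\le x-1$, and the Cauchy–Schwarz inequality.
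2. Under the regularity conditions of Section 3, this inequality gives existence of the weights and both halves of multiple robustness. The outcome half requires a positive solution of the population calibration equation. With additional smoothness and moments, the inequality also gives the normality and efficiency theorems of Wang (2019).
3. Theorem 1 of Wang (2019) is printed without conditions, and its outcome half is false if read literally. We give a counterexample with a bounded covariate and a propensity score bounded away from 0 and 1.

Several ingredients are borrowed. Linear correction of inverse probability weights is due to Deville and Särndal (1992). With a suitable constraint, entropy maximization amounts to a Bregman projection of base weights (Kwon et al. 2024; see also Lee and Kim 2026). For empirical likelihood this is the primal form of the multiplier matching of Han and Wang (2013). Comparison of optimal weights with a known candidate is used in minimax balancing (Hirshberg and Wager 2021). Our bound on the logarithm is the usual one relating Hellinger and Kullback–Leibler distances (van der Vaart 1998, Chapter 5). Our contribution is to combine these into a proof that needs no multipliers.

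Section 2 recalls the estimator, Section 3 states the results, and Section 4 gives the counterexample. Section 5 discusses the scope of the argument. All proofs are in the Appendix.

## 2. Methodology

Let $\mathcal P=\{\pi_l(X,\beta_l):l=1,\dots,L\}$ be the working propensity models, with values in $(0,1)$. Let $\mathcal M=\{m_k^t(X,\gamma_k^t):k=1,\dots,K;\ t=0,1\}$ be the working outcome models. Collect all parameters in $\alpha$, with estimator $\hat\alpha$ and probability limit $\alpha_*$. A model is *correct* if it equals the true function at $\alpha_*$.

The likelihood of Wang (2019) factors over the two arms, so we fix $t$ and write

$$D=1\{T=t\},\qquad e=\Pr(D=1\mid X),\qquad m=m^t(X),\qquad I=\{i:D_i=1\}.$$

The calibration functions are

$$h(X,\alpha)=\{1,\pi_1(X,\beta_1),\dots,\pi_L(X,\beta_L),m_1^t(X,\gamma_1^t),\dots,m_K^t(X,\gamma_K^t)\}^T.$$

Put $h_i=h(X_i,\hat\alpha)$ and $h_*=h(X,\alpha_*)$. The symbol $|\cdot|$ is the Euclidean norm. The symbol $\mathbb P_n$ denotes the average over all $n$ units, with functions of $\alpha$ evaluated at $\hat\alpha$ unless stated otherwise. A term with the factor $D$ is zero when $D=0$.

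Call $(w_i)_{i\in I}$ *feasible* if

$$w_i\ge0,\qquad \sum_{i\in I}w_ih_i=\mathbb P_nh. \tag{1}$$

The first coordinate of (1) says that the weights sum to one. The empirical likelihood weights $\hat w_i$ maximize $\prod_{i\in I}w_i$ subject to (1), and we say that they exist if the maximum is positive. The estimator is

$$\hat\Delta_{mr}=\hat\mu_1-\hat\mu_0,\qquad \hat\mu_t=\sum_{i\in I}\hat w_iY_i .$$

## 3. Multiple robustness and asymptotic theory

We first state the inequality and deduce consistency from it. We then apply it a second time to obtain the limit distribution.

### 3.1. Multiple robustness

The following lemma is deterministic. It says that if the reciprocal of some linear combination of the calibration functions nearly satisfies (1), then weighting by that reciprocal nearly reproduces $\hat\mu_t$.

**Lemma 1.** *Let $\lambda$ be any vector such that $p_i=\lambda^Th_i>0$ for $i\in I$, and put*

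$$b=\mathbb P_n\Big\{\Big(1-\frac Dp\Big)h\Big\},\qquad A=\mathbb P_n\Big(\frac{Dhh^T}{p\,|h|}\Big).$$

*Suppose that $A$ is invertible and that $c=A^{-1}b$ satisfies $|c|\le1/2$. Then the weights exist and are unique. Moreover, with $\kappa=\sqrt{2n}\,|c|$,*

$$\Big|\hat\mu_t-\mathbb P_n\frac{DY}{p}\Big|\le\frac{2\kappa+\kappa^2}{n}\Big(\sum_{i\in I}\frac{Y_i^2}{p_i^2}\Big)^{1/2}. \tag{2}$$

The idea is that $\sum_I p_iw_i$ is the same for all feasible $w$. Maximizing the product of the $w_i$ therefore makes the numbers $p_iw_i$ as nearly equal as possible, as in the arithmetic–geometric mean inequality.

To choose $\lambda$, write $p(X,\alpha)=\lambda^Th(X,\alpha)$ and $p_*=\lambda^Th_*$. Call $\lambda$ a *balancing vector* if it solves the population calibration equation

$$p_*>0\ \text{ a.s.},\qquad E\Big(\frac{e}{p_*}h_*\Big)=E(h_*). \tag{3}$$

A correct propensity model $\pi_l$ always supplies one: take $p=\pi_l$ for $t=1$ and $p=1-\pi_l$ for $t=0$, so that $p_*=e$. For a balancing vector $\lambda$, we use the following conditions.

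**(C1)** $\hat\alpha-\alpha_*=O_p(n^{-1/2})$.

**(C2)** No nonzero linear combination of the entries of $h_*$ vanishes almost surely.

**(C3)** On an open ball $N$ centered at $\alpha_*$, we have $p(X,\alpha)>0$ and $E\sup_N(D|Y|/p)<\infty$. The functions $h$ and $Dh/p$ are square integrable at $\alpha_*$, and are Lipschitz in $\alpha\in N$ with an integrable Lipschitz constant.

These are the usual conditions behind the bound on the multiplier in the earlier proofs. Condition (C1) is the rate in White (1982). When $p_*=e$, condition (C2) is nonsingularity of the matrix $G_t$ inverted in Wang (2019), and the second moments in (C3) amount to its finiteness. We do not require bounded covariates, bounded outcomes, or a propensity score bounded away from 0 and 1.

**Theorem 1.** *Suppose that one of the following holds in each arm:*

*(i) $\mathcal P$ contains a correct model, and (C1)–(C3) hold for the balancing vector it supplies;*

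*(ii) $\mathcal M$ contains a correct model for $m^t$, and (C1)–(C3) hold for some balancing vector.*

*Then the weights exist with probability tending to one, and $\hat\Delta_{mr}\xrightarrow{p}\Delta$.*

**Corollary 1.** *Theorem 1 remains true if the correct model in (i) is replaced by a representation $e=\lambda^Th_*$, or the correct model in (ii) by a representation $m=a^Th_*$.*

**Remark 1.** The outcome half of the proof in Wang (2019) takes for granted that the weights exist, that the multiplier converges, and that averages involving it converge to their expectations. The standard way to make this precise is the following condition.

**(W)** With probability tending to one, the weights exist and $n\hat w_i=1/(\hat\lambda^Th_i)$, where $(\hat\lambda,\hat\alpha)\xrightarrow{p}(\lambda,\alpha_*)$. The function $h$ is continuous in $\alpha$, and $|h|+D(|h|+|Y|)/|\ell^Th|$ has an integrable envelope for $(\ell,\alpha)$ near $(\lambda,\alpha_*)$.

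Condition (W) implies that $\lambda$ is a balancing vector, so (3) is already implicit in that proof. Case (ii) also holds with (W) in place of (C1)–(C3), and then needs no rate or rank condition.

### 3.2. Asymptotic theory

Suppose that $\pi_1$ is correct, and let $p$ be $\pi_1$ or $1-\pi_1$ according to the arm. Let

$$S=\frac{T-\pi(X)}{\pi(X)\{1-\pi(X)\}}\,\frac{\partial\pi_1(X,\beta_{1*})}{\partial\beta_1}$$

be the score. We add one condition.

**(C4)** On $N$, the working models are continuously differentiable in $\alpha$, the functions $Dh/p$ and $DY/p$ have square integrable envelopes, and the derivative of $DY/p$ has an integrable envelope. The matrix $J=E(SS^T)$ is finite and nonsingular, and $\hat\beta_1-\beta_{1*}=J^{-1}\mathbb P_nS+o_p(n^{-1/2})$.

In arm $t$, define

$$\xi=E(h_*h_*^T/e)^{-1}E(mh_*/e),\qquad q=\xi^Th_*,\qquad U_t=\frac{D(Y-q)}{e}+q-\mu_t,$$

and put $U=U_1-U_0$.

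**Theorem 2.** *If $\pi_1$ is correct and (C1)–(C4) hold in both arms, then $\sqrt n(\hat\Delta_{mr}-\Delta)$ converges in distribution to $N(0,\sigma^2)$, where $\sigma^2=\mathrm{Var}\{U-E(US^T)J^{-1}S\}$.*

This is the variance in Wang (2019). Indeed, $q$ is the projection of $m$ on the span of $h_*$ for the inner product $E(fg/e)$. The function $e$ lies in that span and is orthogonal to every function of mean zero. Hence $q-\mu_t$ is the projection of $m-\mu_t$ on the centered calibration functions, which is denoted there by $R_t$.

**Theorem 3.** *Assume the conditions of Theorem 2. If in each arm $m$ is a linear combination of the entries of $h_*$, in particular if $\mathcal M$ contains a correct model, then*

$$\sigma^2=\mathrm{Var}\{m^1(X)-m^0(X)\}+E\Big\{\frac{\mathrm{Var}(Y_1\mid X)}{\pi(X)}\Big\}+E\Big\{\frac{\mathrm{Var}(Y_0\mid X)}{1-\pi(X)}\Big\}.$$

This is the semiparametric efficiency bound of Hahn (1998).

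## 4. A counterexample

Empirical likelihood can place unusually large weights on extreme observations when its constraints are misspecified (Schennach 2007; Ghosh and Chaudhuri 2019). The following example uses this effect to show that a correct outcome model alone does not ensure consistency.

**Example 1.** Let $\pi(x)=\delta$ for $x\le1/4$ and $\pi(x)=1/2$ for $x>1/4$. Let $X$ have density proportional to $x^2/\pi(x)$ on $(0,1)$. Since $E(X)\to3/16$ as $\delta\to0$, we may fix $\delta\in(0,1/2)$ with $E(X)<1/4$. Let $Y_t=X+\epsilon_t$, where $\epsilon_0,\epsilon_1$ are independent standard normal variables, independent of $(X,T)$. Thus $\Delta=0$. Let $\mathcal P$ consist of the constant model, and let $\mathcal M$ consist of the correct model $\gamma_0^t+\gamma_1^tx$, fitted by least squares.

**Proposition 1.** *In Example 1 the weights exist with probability tending to one, but $\liminf_n\Pr(|\hat\Delta_{mr}-\Delta|>1/4)>0$.*

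## 5. Discussion

The proof of Theorem 1 treats the two kinds of correct model together until its last step. Calibration first replaces the estimator by an inverse probability weighted mean with denominator $p$. Equation (3) then removes the bias if either $p_*=e$ or $m$ is among the calibrated functions. This last step is the familiar double robustness calculation, as the result of Li et al. (2020) would suggest.

Two situations are not settled here. Condition (C2) fails when two working models have the same limit, as it does for the matrix inverted in the earlier proofs. Also, when all propensity models are wrong, a balancing vector may not exist, particularly if the fitted values are unbounded. Example 1 shows that consistency can then fail, but we do not claim that it always does.

## Appendix

We use two standard facts.

**(F1)** If $f(\alpha)$, a function of one observation, is almost surely continuous at $\alpha_*$ and has an integrable envelope near $\alpha_*$, then $\mathbb P_nf(\hat\alpha)\xrightarrow{p}Ef(\alpha_*)$ whenever $\hat\alpha\xrightarrow{p}\alpha_*$ (Newey and McFadden 1994, Lemma 4.3).

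**(F2)** If $F_i\ge0$ are identically distributed and integrable, then $\max_{i\le n}F_i=o_p(n)$, because $n\Pr(F_1>n\varepsilon)\to0$ for every $\varepsilon>0$.

**Proof of Lemma 1:** All sums and products run over $I$. Put $s_i=1+c^Th_i/|h_i|$, so that $|s_i-1|\le|c|\le1/2$. The positive weights $s_i/(np_i)$ are feasible, since

$$\sum\frac{s_ih_i}{np_i}=\mathbb P_n\frac{Dh}{p}+Ac=\mathbb P_nh.$$

The feasible set is compact and convex. Hence $\hat w$ exists, is positive, and is unique by strict concavity of the logarithm.

Put $r_i=np_i\hat w_i$. Multiplying (1) by $n\lambda^T$ shows that $\sum r_i=\sum s_i$, while optimality gives $\prod r_i\ge\prod s_i$. Using $1-1/x\le\log x\le2(\sqrt x-1)$, we obtain

$$\sum(\sqrt{r_i}-1)^2\le\sum(r_i-1-\log r_i)\le\sum(s_i-1-\log s_i)\le\sum\frac{(s_i-1)^2}{s_i}\le\kappa^2.$$

Since $r_i-1=2(\sqrt{r_i}-1)+(\sqrt{r_i}-1)^2$, the vector $(r_i-1)_{i\in I}$ has norm at most $2\kappa+\kappa^2$. The left side of (2) equals $n^{-1}|\sum(r_i-1)Y_i/p_i|$, so the Cauchy–Schwarz inequality completes the proof. ∎

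**Proof of Theorem 1 and Corollary 1:** Fix an arm, and apply Lemma 1 with its balancing vector.

By (3), the function $(1-D/p)h$ has mean zero at $\alpha_*$. By (C3), it has finite variance there and is Lipschitz in $\alpha$. Hence (C1) gives $b=O_p(n^{-1/2})$. By (F1), $A$ converges in probability to $E\{eh_*h_*^T/(p_*|h_*|)\}$, which is positive definite by (C2). Thus the lemma applies with probability tending to one, and $\kappa=O_p(1)$.

Let $F=\sup_N(D|Y|/p)$. By (F2), $n^{-2}\sum_{i\le n}F_i^2\le n^{-1}(\max_iF_i)\,\mathbb P_nF=o_p(1)$. The right side of (2) is therefore $o_p(1)$. By (F1) and unconfoundedness,

$$\hat\mu_t=\mathbb P_n\frac{DY}{p}+o_p(1)\xrightarrow{p}E\Big(\frac{e}{p_*}m\Big). \tag{4}$$

If $p_*=e$, this limit is $E(m)=\mu_t$. If $m=a^Th_*$, it is $a^TE(h_*)=\mu_t$ by (3). ∎

**Proof of Remark 1:** Under (W), the envelope forces $p_*\ne0$ almost surely. Apply (F1) with parameter $(\ell,\alpha)$. Applied to the indicator of $\{D=1,\ \ell^Th<0\}$, it gives $p_*>0$ almost surely, because the weights are positive and $e>0$. Applied to the two sides of (1), it gives the equation in (3). Applied to $\hat\mu_t$, it gives the limit in (4). The last step of the preceding proof is unchanged. ∎

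**Proof of Theorem 2:** We apply Lemma 1 with a slightly adjusted denominator. Keep $b$ and $A$ as in the proof of Theorem 1, and put

$$z=\frac{Dh}{p},\qquad V=\frac{DY}{p},\qquad G=\mathbb P_n(zz^T),\qquad d=G^{-1}b,\qquad u=d^Tz.$$

By (F1), $G\xrightarrow{p}E(h_*h_*^T/e)$, which is positive definite. Hence $d=O_p(n^{-1/2})$ and $\mathbb P_nu^2=O_p(n^{-1})$. Fact (F2), applied to the envelope of $|z|^2$, gives $\max_i|u_i|=o_p(1)$.

Let $\tilde p_i=(\lambda-d)^Th_i$. For $i\in I$ this equals $p_i(1-u_i)$, and with probability tending to one all these values are positive. For $f=z$ or $f=V$, the identity $1/(1-u)=1+u+u^2/(1-u)$ yields

$$\mathbb P_n\frac{f}{1-u}=\mathbb P_nf+\mathbb P_n(fz^T)d+o_p(n^{-1/2}). \tag{5}$$

Indeed, the remainder is at most $2\max_i|u_i|\,(\mathbb P_n|f|^2\,\mathbb P_nu^2)^{1/2}$ once $\max_i|u_i|\le1/2$.

Taking $f=z$ shows that the quantities in Lemma 1 for $\tilde p$ satisfy $\tilde b=b-Gd+o_p(n^{-1/2})=o_p(n^{-1/2})$. Also $\tilde A=A+o_p(1)$, so $\tilde\kappa=o_p(1)$. Since $\mathbb P_nV^2=O_p(1)$, the bound (2) is $o_p(n^{-1/2})$. Now take $f=V$ in (5) and use $\mathbb P_n(Vz^T)G^{-1}\xrightarrow{p}\xi^T$. This gives

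$$\hat\mu_t=\mathbb P_nV+\xi^Tb+o_p(n^{-1/2})=\mathbb P_n\psi(\hat\alpha)+o_p(n^{-1/2}),\qquad \psi=\frac{D(Y-\xi^Th)}{p}+\xi^Th.$$

Note that $\psi(\alpha_*)=U_t+\mu_t$. With a dot denoting differentiation in $\alpha$,

$$\dot\psi=\Big(1-\frac Dp\Big)\frac{\partial(\xi^Th)}{\partial\alpha}-\frac{D(Y-\xi^Th)}{p^2}\,\dot p.$$

At $\alpha_*$ the first term has mean zero, and the second involves only the $\beta_1$ coordinates. Let $\dot e=\partial p/\partial\beta_1$ at $\alpha_*$. In either arm $S=(D-e)\dot e/\{e(1-e)\}$, so conditioning on $X$ gives

$$-E\Big\{\frac{\partial\psi(\alpha_*)}{\partial\beta_1}\Big\}=E\Big\{\frac{(m-q)\dot e}{e}\Big\}=E(U_tS). \tag{6}$$

The mean value theorem, (F1), (C1) and (C4) now give

$$\hat\mu_t-\mu_t=\mathbb P_n\{U_t-E(U_tS^T)J^{-1}S\}+o_p(n^{-1/2}).$$

Subtracting the two arms and applying the central limit theorem completes the proof. ∎

**Proof of Theorem 3:** Here $q=m$ in each arm, so $E(US)=0$ by (6). Moreover,

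$$U=\{m^1(X)-m^0(X)-\Delta\}+\frac{T\{Y_1-m^1(X)\}}{\pi(X)}-\frac{(1-T)\{Y_0-m^0(X)\}}{1-\pi(X)}.$$

The three terms are uncorrelated, and their variances are the three terms in the statement. ∎

**Proof of Proposition 1:** The constant model adds no constraint, and the fitted slopes are almost surely nonzero. Hence (1) reduces to $\sum_Iw_i=1$ and $\sum_Iw_iX_i=\bar X$, where $\bar X=\mathbb P_nX$. With probability tending to one, each arm has observations on both sides of $\bar X$, so the weights exist. They depend only on the $(X_i,T_i)$. Given these variables, $\hat\Delta_{mr}$ is normal with mean zero and variance equal to the sum of all squared weights. It suffices to show that some weight exceeds $1/4$ with probability bounded away from zero.

Let $x_1<\dots<x_{n_1}$ be the treated covariates, which are order statistics from the density $3x^2$. Put $g=\bar X-x_1>0$. The first-order conditions give $n_1\hat w_i=1/\{1+\rho(x_i-\bar X)\}$ for some $\rho$, and $\hat w_1>0$ forces $\rho<1/g$. The map $\rho\mapsto y/(1+\rho y)$ is nonincreasing on the interval where its denominator is positive. For $y=x_i-\bar X$ with $i\ge2$, that interval contains both $\rho$ and $1/g$. Therefore

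$$\hat w_1=\frac1g\sum_{i\ge2}\hat w_i(x_i-\bar X)\ge\frac1{n_1}\sum_{i\ge2}\Big(1-\frac{g}{x_i-x_1}\Big).$$

The $x_i^3$ are uniform order statistics, so $(x_1/x_2)^3$ is uniform on $(0,1)$. Thus the event $x_2\ge2x_1$ has probability $1/8$, given $n_1\ge2$. On this event $g/(x_i-x_1)\le2\bar X/x_i$ for $i\ge2$, and so

$$\hat w_1\ge1-\frac1{n_1}-\frac{2\bar X}{n_1}\sum_{i=1}^{n_1}\frac1{x_i}.$$

Since $E(1/X\mid T=1)=3/2$, the right side converges in probability to $1-3E(X)>1/4$. It follows that

$$\liminf_n\Pr(|\hat\Delta_{mr}|>1/4)\ge\tfrac18\Pr\{|N(0,1)|>1\}>0.\qquad∎$$
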